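# Abstract Optimization Problems Have Randomized Query Complexity $\exp(n^{1/3+o(1)})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Abstract Optimization Problem (AOP) on an $n$-element set $H$, one looks for the smallest subset of $H$ in a hidden total order. An oracle, given $F\subseteq G\subseteq H$, confirms that $F$ is the smallest subset of $G$ or names a smaller one. Gärtner showed that $e^{(2+o(1))\sqrt n}$ expected oracle calls suffice. We give a randomized algorithm that needs only
$$\exp\left(n^{1/3}\,e^{O(\sqrt{\ln n\ln\ln n})}\right)$$
expected calls, and we prove that $2^{\Omega(n^{1/3})}$ are necessary. As a consequence, the sink of an acyclic unique sink orientation of the $n$-cube can be found with $\exp(n^{1/3+o(1)})$ expected vertex queries. These bounds count queries only: the computation our algorithm performs between queries is not subexponential.

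**Key words.** local optimization, randomized algorithm, query complexity, unique sink orientation, hypergraph cover

## 1. Introduction.

**Optimization by local improvement.** Gärtner [6] introduced AOPs to describe problems in which one can do nothing but improve a proposed solution within a chosen part of the ground set. Small instances of the smallest enclosing ball problem and of the polytope distance problem are examples. He proved that deterministic algorithms need $2^n-1$ oracle calls, while a randomized one needs at most $e^{2\sqrt n+O(\sqrt[4]n\ln n)}$. He left the randomized complexity open. We show that its logarithm is $n^{1/3+o(1)}$.

Our algorithm solves the problem with a random set $S$ of at most about $n^{2/3}$ elements removed. It then tries all ways of putting back at most $n^{1/3}$ of them. This is affordable if putting back $c$ elements leaves a subproblem whose effective dimension is smaller by $c\,n^{2/3-o(1)}$. To arrange this for the choice that matters, we first thin $S$ out according to many random guesses of that choice. By symmetry, one further guess has little effect. The distribution of the guesses is learned by multiplicative reweighting.

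Section 2 fixes notation and states a theorem on hypergraph covers. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open. We first review earlier work.

**Upper bounds.** The square root in the exponent goes back to Kalai [10] and to Matoušek, Sharir & Welzl [12]; see also Hansen & Zwick [8]. For acyclic unique sink orientations (AUSOs) of the $n$-cube, which are special AOPs, Gärtner [7] obtained $e^{2\sqrt n}$. Hansen & Zwick [9] recently improved this to $e^{\sqrt{(2+o(1))n}}$. We know of no published bound $e^{o(\sqrt n)}$ for either problem.

From [6, 10] we take the device of stopping a recursive call as soon as it drops one of a prescribed set of elements. We also use sampling and reweighting in the style of Clarkson [4] and Littlestone & Warmuth [11], and backward analysis as in Seidel [17].

**Lower bounds.** Baligács, Disser & Mosis [1] proved that AUSOs require $n^{\Omega(\log n)}$ randomized queries, and this carries over to AOPs. Our hard instances are AOPs and give no bound for AUSOs. Their nested hidden thresholds are similar in spirit to Nemirovski's lower bound for parallel convex optimization [13].

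**Covers.** We need a large-deviation form of the Park–Pham theorem [15]. Campos & Samotij [3, Proposition 1.1] proved such an inequality with a loss quadratic in the edge size and conjectured a strengthening. The recent preprints [20, 21] prove strengthenings of this kind. We claim no priority for the version used here, but we prove it in full.

## 2. Basics and Terminology.

**Random sets.** Let $U$ be a finite set and $\mathbf r\in\mathbb R_{\ge0}^U$ a vector of *rates*. The random set $W(\mathbf r)$ contains each $x\in U$ independently with probability $1-e^{-r_x}$. Rates add under independent unions. Write $\|\mathbf r\|=\sum_x r_x$ and $\mathbf r^T=\prod_{x\in T}r_x$. For $W=W(\mathbf r)$ we have $\Pr[T\subseteq W]\le\mathbf r^T$, and for disjoint $Z,T$,
$$\Pr[W=Z\cup T]=\Pr[W=Z]\prod_{x\in T}(e^{r_x}-1).\tag{1}$$

**Covers.** The *weight* of a hypergraph $\Gamma$ on $U$ is $\mathrm{wt}_{\mathbf r}(\Gamma)=\sum_{T\in\Gamma}\mathbf r^T$. Edges are nonempty unless we say otherwise, so dividing the rates by $t\ge1$ divides the weight by at least $t$. A set is *$\Gamma$-free* if it contains no edge, and $\Gamma$ *covers* a family if no member of the family is $\Gamma$-free.

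A *down-set* is a family closed under subsets, and an *up-set* is one closed under supersets. For a nonempty down-set $\mathcal K$, let $d_{\mathcal K}(S)$ be the least number of elements whose deletion takes $S$ into $\mathcal K$. If $A_1,A_2,\dots$ are disjoint subsets of $S$, then $\sum_l d_{\mathcal K}(A_l)\le d_{\mathcal K}(S)$.

THEOREM 2.1. *There is a constant $c_0\ge1$ such that the following holds for large $n$, with $C=\exp(c_0\sqrt{\ln n\ln\ln n})$. Let $|U|\le n$, $\mathbf r\in[0,1]^U$ and $\lambda\ge1$. If a down-set $\mathcal K$ satisfies $\Pr[W(\mathbf r)\in\mathcal K]\ge e^{-\lambda}$, then $2^U-\mathcal K$ has a cover $\Gamma$ with $\mathrm{wt}_{\mathbf r/C}(\Gamma)\le\lambda$.*

The proof is in Subsection 4.3.

## 3. Abstract Optimization Problems.

DEFINITION 3.1 ([6]). *An AOP $(H,<,\Phi)$ consists of a finite set $H$, a total order $<$ on $2^H$, and an oracle $\Phi$ defined on pairs $F\subseteq G\subseteq H$. Let $\mathrm{opt}(G)$ be the smallest subset of $G$ in this order. If $F=\mathrm{opt}(G)$, then $\Phi(F,G)=F$. Otherwise $\Phi(F,G)$ is a subset of $G$ with $\Phi(F,G)<F$. The goal is to find $\mathrm{opt}(H)$.*

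The order is accessible through $\Phi$ only. In particular, an algorithm cannot compare two given sets.

THEOREM 3.2. **(Randomized lower bound)** *Every randomized algorithm that solves all AOPs with $|H|=n$ makes an expected number of $2^{\Omega(n^{1/3})}$ oracle calls on some AOP.*

THEOREM 3.3. **(Randomized upper bound)** *There is a randomized algorithm that always returns $\mathrm{opt}(H)$ and, on every AOP with $|H|=n$, makes an expected number of at most $\exp(n^{1/3}e^{O(\sqrt{\ln n\ln\ln n})})$ oracle calls.*

An AUSO is an acyclic orientation of the cube in which every face has exactly one sink. A vertex query reveals the orientations of the edges at a vertex.

COROLLARY 3.4. *The sink of an AUSO of the $n$-cube can be found with an expected number of at most $\exp(n^{1/3+o(1)})$ vertex queries.*

*Proof.* Let $H=[n]\times\{0,1\}$ and identify a vertex $z$ with the set $\{(i,z_i):i\in[n]\}$. Order the vertices so that edges point to smaller vertices, and put all other sets after them in a fixed order. The vertices contained in a set $G$, if any, form a face. If $F$ is a vertex, one query shows that $F$ is the sink of this face or gives a smaller neighbor in it. For other $F$, the oracle can be simulated without a query. □

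## 4. Bounds for Abstract Optimization Problems.

Throughout, $n$ is sufficiently large.

### 4.1. The Randomized Lower Bound.

Put $D=\lfloor(n/16)^{1/3}\rfloor$, $g=8D^2$ and $\theta_i=(D+i)g$, so that $\theta_D\le n$. For $1\le t<2^D$, let $i(t)\in\{1,\dots,D\}$ be the position of the lowest 1-bit of $t$. Make each $g$-subset of $H$ a *$t$-key* with probability $2n/\binom{\theta_{i(t)}}{g}$, all independently. Two facts follow.

(i) With probability at least $1-2^{D+n}e^{-2n}$, for all $t$, every set of size at least $\theta_{i(t)}$ contains a $t$-key.

(ii) A fixed set of size at most $\theta_{i(t)-1}$ contains a $t$-key with probability at most $2n(1-\frac1{2D})^g\le2ne^{-4D}$.

Let $t^-$ be $t$ with its lowest 1-bit cleared. The only *$0$-set* is $\emptyset$, and a *$t$-set* is the union of a $t^-$-set and a $t$-key. It has at most $\theta_0$ elements. The *value* of $F$ is the largest $t$ for which $F$ is a $t$-set, or $-1$ if there is none. Sets of larger value are smaller in the order $<$, and ties are broken by a fixed order.

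Given $(F,G)$ with $F$ of value $t$, the oracle takes the least $t'>t$ such that $G$ contains a $t'$-set, and returns the first such set in the fixed order. If there is no such $t'$, it returns the first $t$-set in $G$, which is $\mathrm{opt}(G)$.

Consider a deterministic algorithm that makes at most $2^D-2$ queries, and treat its output $F$ as one more query $(F,F)$. In a *simulated* run, the $s$th query is answered as if there were no $t$-keys for $t>s$. The $s$th query $(F,G)$ of this run is independent of the $t$-keys with $t\ge s$. Call it *lucky* if, for some $t\ge s$, one of $F,G$ has size at most $\theta_{i(t)-1}$ and contains a $t$-key. By (ii), the probability of any lucky query is at most $4^D\cdot4ne^{-4D}=o(1)$.

Assume (i) and that no query is lucky. Then the set $F$ of the $s$th query has value $t<s$. The simulated answer can differ from the true one only if the true oracle uses some $t'>s$.

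Suppose it does. Then $t\ge0$ and $G$ contains no $(t+1)$-set. Since $F$ contains a $(t+1)^-$-set, $G$ contains no $(t+1)$-key, and so $|G|<\theta_{i(t+1)}$. Minimality of $t'$ gives $(t')^-<t+1<t'$, which implies $i(t+1)<i(t')$. As $G$ contains a $t'$-key, the query is lucky, a contradiction.

So the two runs agree, and the output has value less than $2^D-1$, which is the value of $\mathrm{opt}(H)$. The algorithm therefore succeeds with probability $o(1)$. Averaging over the coin flips of a randomized algorithm proves Theorem 3.2. □

### 4.2. The Randomized Upper Bound.

We first define subproblems and a potential that measures their difficulty. We then give a sampling routine and use it to settle two easy cases. The remaining case contains the main argument.

**Tasks.** A *task* is a tuple $\tau=(E,F,G,v)$ with $E\subseteq F\subseteq G$ and an integer $v\ge|G-F|$. Its *size* is $|U|$, where $U=G-E$, and its *width* is $v$. A *solution* is a set $X\subseteq G$ with $X\le F$ such that
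$$X=\mathrm{opt}(G),\qquad\text{or}\qquad E\not\subseteq X,\qquad\text{or}\qquad|G-X|>v.$$
For a set already known to satisfy $X\le F$, one query decides whether it is a solution. The AOP itself is the task $(\emptyset,H,H,n)$.

Fix $1\le w\le n$ and consider tasks of size at most $n$ and width at most $w$. Call such a task *small* if its size is at most $n/2$ or its width is at most $w/2$. Let $C$ be as in Theorem 2.1.

PROPOSITION 4.1. *If small tasks can be solved with $Q\ge1$ expected queries, then all these tasks can be solved with $\exp(C^9n^{1/3})\,Q$ expected queries.*

This implies Theorem 3.3. Tasks of width $0$ or bounded size take $O(1)$ queries, by iterating the oracle. A width larger than the size can be lowered to the size without changing the solutions. After $O(\log n)$ halvings of $n$ or $w$ we reach a base case. It remains to prove the proposition.

**The potential.** Set
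$$\beta=\frac1{C^3n^{1/3}},\quad\kappa=\frac{\beta n}{C^5},\quad h=\lfloor n^{1/3}\rfloor,\quad u=\lceil5\sqrt{\log_2n}\rceil,\quad K=\lceil10\log_2n\rceil .$$
We have $C=n^{o(1)}$, and $C$ exceeds every fixed power of $2^u\ln n$. Let $q_*=1/(10\kappa)$ and $q_i=2^{-i}\beta w/n$. Let $J\ge0$ be least with $q_J\le q_*$; then $J=O(\log n)$.

For rates $\mathbf r$ on $U$, define
$$\psi_{G,F}(\mathbf r)=-\ln\Pr[\mathrm{opt}(G-W(\mathbf r))<F].$$
This does not decrease when $G$ shrinks or $F$ gets smaller in the order. Moreover,
$$\psi(\mathbf r)+\psi(\mathbf r')\le\psi(\mathbf r+\mathbf r')\le\psi(\mathbf r)+\|\mathbf r'\|.\tag{2}$$
The first inequality holds because the defining event for a union of two independent sets implies the event for each of them. The second holds because $W(\mathbf r')$ is empty with probability $e^{-\|\mathbf r'\|}$.

Each task carries vectors $\mathbf x_1,\dots,\mathbf x_J\in[0,1]^U$, which are known to the algorithm. Its *potential* is
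$$\Pi=(J+1)|U|+\frac nw\,v+\sum_{i=1}^J\left(\beta\|\mathbf x_i\|-\frac{\psi_{G,F}(q_i\mathbf x_i)}{q_i}\right).$$
With zero vectors, $\Pi\le(J+2)n$. If $F\ne\mathrm{opt}(G)$, then $\psi(\mathbf 0)=0$, and (2) gives $\Pi\ge|U|$.

A *subtask* $(E',F',G',v')$ has $G'\subseteq G$, $F'\le F$, $v'\le v$ and $U'=G'-E'\subseteq U$. We specify its vectors $\mathbf x_i'$ on $U$ and then restrict them to $U'$. By (2), the restriction increases each of the $J$ summands by at most $|U-U'|$. Hence
$$\Pi-\Pi'\ge|U-U'|+\frac nw(v-v')+\sum_{i=1}^J\left(\frac{\psi_{G',F'}(q_i\mathbf x'_i)-\psi_{G,F}(q_i\mathbf x_i)}{q_i}+\beta\|\mathbf x_i\|-\beta\|\mathbf x_i'\|\right).\tag{3}$$
Vectors are unchanged unless we say otherwise. An unchanged vector contributes a nonnegative term.

**The recursive procedure.** We construct a procedure SOLVE that receives a task, its vectors and a *budget* $b$, and returns a solution or fails. We prove by induction on $\lceil b/\kappa\rceil$:

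> If $\Pi\le b$, then SOLVE returns a solution with probability at least $1/2$.

SOLVE treats a small task by the assumed algorithm. Otherwise it computes $F_1=\Phi(F,G)$, and returns $F$ if $F_1=F$. If not, and $b\le0$, it fails. This is allowed because then $\Pi>0$. From now on $|U|>n/2$, $v>w/2$ and $F_1<F$, and the analysis assumes $\Pi\le b$. We use two conventions.

First, every set obtained during the run is tested, and SOLVE stops as soon as one solves $\tau$. We may thus assume that each such set $X$ satisfies $X\le F_1$, $E\subseteq X$ and $|G-X|\le v$. If $S\subseteq U$ is disjoint from $X$, we have the subtask
$$\tau[X,S]=(E,X,G-S,v-|S|).$$
Its solution either solves $\tau$ or equals $\mathrm{opt}(G-S)$.

Second, a *call with gain $c$* runs SOLVE $n^2$ times on a subtask with budget $b-c\kappa$, and takes any solution found. The call is *justified* if the subtask has potential at most $b-c\kappa$. By induction, a justified call fails with probability at most $2^{-n^2}$. SOLVE will make fewer than $2^n$ calls. So, at a cost of $o(1)$ in probability, we may analyze the process in which justified calls are repeated until they succeed. Unless we say otherwise, a failed call makes SOLVE fail.

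**How to remove a random set.** Let $X\subseteq G-S$ be given. The routine SEARCH either returns $\mathrm{opt}(G-S)$ or finds, for all but fewer than $\kappa$ elements $e\in U-S$, a *witness* $X_e\le X$ with $X_e\subseteq G-S-\{e\}$.

It starts with $E'=X-E$, since $X$ is a witness for all other elements. While $|E'|\ge\kappa$, it calls $(E\cup E',X,G-S,v-|S|)$ with gain $1$ and replaces $X$ by the answer. The call is justified by (3). The answer is $\mathrm{opt}(G-S)$ or a witness for some elements of $E'$, which then leave $E'$. At most $n$ calls are made.

Now let $\mathbf s$ be a rate vector with entries at most $q_*$. A *batch* is a sequence $e_1,\dots,e_\nu$, where $\nu$ is Poisson with mean $\|\mathbf s\|$ and the entries are independent with distribution proportional to $\mathbf s$. As a set, a batch is distributed as $W(\mathbf s)$.

A *trial* starts from $(X,S)$ and processes a batch. Put $S_j=S\cup\{e_1,\dots,e_j\}$. Holding a set disjoint from $S_j$, the trial uses SEARCH to pass to a witness for $e_{j+1}$, unless $e_{j+1}\in S_j$ already. There are three outcomes.

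- It *hits a wall* if SEARCH returns $\mathrm{opt}(G-S_j)$ or finds a solution of $\tau$.
- It *aborts* if $e_{j+1}$ is an element without a witness.
- Otherwise it *succeeds*, with a set $X'\le X$ disjoint from $S_\nu$.

SEARCH does not use $e_{j+1}$. So a trial aborts with probability at most $\mathbb E\nu\cdot\kappa q_*/\|\mathbf s\|=1/10$.

A *pilot trial* is a trial on a fresh batch with the following update. After a wall with result $Y$, we set $X\leftarrow\Phi(Y,G-S)$, and we stop if this shows $Y=\mathrm{opt}(G-S)$. After the other outcomes $X$ is unchanged. Call $X$ *obstructed* if a trial from $X$ hits a wall with probability at least $0.6$.

LEMMA 4.2. *In a sequence of pilot trials, the expected number that start from an obstructed $X$ is at most $20(n+1)$.*

*Proof.* Let $a(X)$ be the expected number of $j\in\{0,\dots,\nu\}$ with $\mathrm{opt}(G-S_j)\le X$, and put $a=0$ after stopping. Then $a\le n+1$, and $a$ never increases. For a batch $\omega$, let $t(\omega)$ be the largest of the sets $\mathrm{opt}(G-S_j)$ that are at most $X$. Let $t^*$ be a median of $t(\omega)$.

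If $X$ is obstructed, then with probability at least $0.1$ the trial hits a wall and $t(\omega)\le t^*$. In that event we stop, or the new $X$ is smaller than $t^*$. Either way $a$ drops by at least $1/2$. □

The routine SAMPLE receives $X$, $S$ and $K$ fresh batches $R^1,\dots,R^K$, the *candidates*. It runs a number of pilot trials chosen uniformly from $\{0,\dots,n^6-1\}$. If these find $\mathrm{opt}(G-S)$, it returns that set without having looked at the candidates. Otherwise it runs one trial per candidate from the current $X$. It *delivers* the index $k$ and the set $X'$ of the first successful trial, and fails if there is none.

By Lemma 4.2, the pilot trials end at an obstructed $X$ with probability at most $20(n+1)/n^6$. At any other $X$, each candidate succeeds with probability at least $0.3$. So SAMPLE fails with probability at most $n^{-3}$.

**Two easy cases.** *Suppose $J=0$.* Run $n^6$ pilot trials with $S=\emptyset$ and $\mathbf s=q_*\mathbf 1$, with one change. After a success, call $\tau[X',S_\nu]$ with gain $1$ and treat the answer as a wall. A failure of this call just ends the trial.

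With probability at least $0.9$ we have $|S_\nu|\ge q_*n/8$. Since $n/w\ge\beta/q_*$, inequality (3) then gives a drop of at least $\beta n/8\ge\kappa$, so the call is justified. Thus every $X$ is obstructed. The proof of Lemma 4.2 applies unchanged, and a solution is found with probability $1-o(1)$.

*Suppose $J\ge1$ and $\|\mathbf x_J\|\ge n/4$.* Run SAMPLE with $S=\emptyset$ and $\mathbf s=q_J\mathbf x_J$. If this does not solve $\tau$, call $\tau$ with gain $1$ and with $\mathbf x_J$ replaced by $\mathbf 0$.

If $\psi_{G,F}(\mathbf s)\ge\ln(10K)$, then with probability at least $0.9$ no candidate $R$ has $\mathrm{opt}(G-R)<F$. In that event SAMPLE cannot deliver, so it solves $\tau$ or fails. If $\psi_{G,F}(\mathbf s)<\ln(10K)$, the call is justified: since $q_J>q_*/2$, the potential drops by at least $\beta n/4-20\kappa\ln(10K)\ge\kappa$.

**The main case.** Now $J\ge1$ and $\|\mathbf x_J\|<n/4$. Put $\mathbf x_0=\mathbf 1$. By telescoping, there is an $i\in\{1,\dots,J\}$ such that the coordinatewise positive part $\mathbf d=(\mathbf x_{i-1}-\mathbf x_i)^+$ has $\|\mathbf d\|\ge n/(4J)$. Fix such an $i$ and set
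$$q=q_i,\quad\lambda=2\beta qn,\quad\mathbf p=q\mathbf d/C,\quad\boldsymbol\rho=\mathbf p/C^2,\quad M=\lceil10\kappa q\rceil,\quad\Lambda=\lceil\lambda C^3\rceil .$$
From $q_*/2<q\le q_1$ we obtain
$$1\le M\le20\kappa q=\frac{10\lambda}{C^5},\qquad\lambda\le\beta^2w\le\frac{n^{1/3}}{C^6},\qquad\Lambda\le n^{1/3},\qquad\Lambda\kappa\le\frac w2 .\tag{4}$$

For $S\subseteq U$ and an integer $c\ge1$, let $t_c(S)$ be the smallest set $Y$ with
$$\Pr[\mathrm{opt}(G-S-W(q\mathbf d))\le Y]\ge e^{-c\lambda}.$$
Let $\mathcal K_c(S)$ be the down-set of all $A\subseteq U$ with $\mathrm{opt}(G-S-A)\le t_c(S)$. By Theorem 2.1, its complement has a cover $\Delta_c(S)$ with $\mathrm{wt}_{\mathbf p}(\Delta_c(S))\le c\lambda$. These objects occur only in the analysis.

LEMMA 4.3. *Let $X\le t_c(S)$, and let $S'\supseteq S$ be disjoint from $X$. Then $\tau[X,S']$, with $\mathbf x_i$ replaced by $\mathbf x_i+\mathbf d$, has potential at most $\Pi-c\beta n$.*

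*Proof.* Minimality of $t_c(S)$ gives $\psi_{G-S',X}(q\mathbf d)>c\lambda$. By (2), the $i$th term in (3) is at least $c\lambda/q-\beta\|\mathbf d\|\ge c\beta n$. □

It therefore suffices to find a set $X\le t_1(\emptyset)$. For this we use rules that guess the cover $\Delta_1(\emptyset)$.

**Rules.** A *rule* is a hypergraph $\Gamma$ on $U$ with edges of size at most $u$ and $\mathrm{wt}_{\mathbf p}(\Gamma)\le\lambda$. There are at most $2^{(n+1)^u}$ rules. Each has a *score*, initially $1$. The algorithm runs $I=100(n+1)^u$ rounds. In each round, $\pi$ denotes the distribution on rules proportional to the current scores.

A round begins by choosing a hypergraph $\Gamma^0$ and, for each rule $\Gamma$, a hypergraph $\tilde\Gamma$ such that $\Gamma^0\cup\tilde\Gamma$ covers $\Gamma$. All edges have size at most $u$, and the choice minimizes
$$\mathrm{wt}_{\mathbf p}(\Gamma^0)+h\,\mathbb E_\pi\mathrm{wt}_{\mathbf p}(\tilde\Gamma).$$
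The minimum is at most $h\lambda$. Write $\mathrm{wt}(\cdot\mid Y)$ for the $\mathbf p$-weight of the edges containing a nonempty set $Y$. Those edges could be replaced by the single edge $Y$, either in all the hypergraphs at once or in one $\tilde\Gamma$. So minimality gives
$$\mathrm{wt}(\Gamma^0\mid Y)+h\,\mathbb E_\pi\mathrm{wt}(\tilde\Gamma\mid Y)\le\mathbf p^Y,\qquad\mathrm{wt}(\tilde\Gamma\mid Y)\le\mathbf p^Y.\tag{5}$$

The round then draws the following, all independently:

- rules $\Gamma_1,\dots,\Gamma_h$ from $\pi$;
- a set $N=W(2\boldsymbol\rho)$;
- batches $R_{m,k}$ of rate $\boldsymbol\rho/M\le q_*\mathbf 1$, for $1\le m\le M$ and $1\le k\le K$.

For a sequence $\sigma=(k_1,\dots,k_M)$, put $R_m=R_{1,k_1}\cup\dots\cup R_{m,k_m}$ and $V_m=N\cup R_m$.

Fix a linear order on $U$. A hypergraph *blocks* $x$ in $V$ if it has an edge $T$ with last element $x$ and $T-\{x\}\subseteq V$. Let $B_{m,j}$ be the set of elements blocked in $V_m$ by $\Gamma^0\cup\tilde\Gamma_1\cup\dots\cup\tilde\Gamma_j$, and put
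$$S_{m,j}=R_m-B_{m,j}.$$

**A round.** The sequence $\sigma$ is chosen during the following loop.

```
1  m ← 0;  X ← F_1
2  for j ← 1 to h
3     do while m < M and SAMPLE(X, S_{m,j-1}; R_{m+1,1}, ..., R_{m+1,K})
                                                        delivers (k, X')
4           do m ← m+1;  k_m ← k;  X ← X'
5        if m = M then find opt(G − S_{M,j-1}) by a converting call
6        m_j ← m;  TEST(S_{m,j-1})
```

The set $X$ stays disjoint from the current removed set, because $S_{m,j}\subseteq S_{m,j-1}$ and $S_{m+1,j}\subseteq S_{m,j}\cup R_{m+1,k_{m+1}}$. The candidates in line 3 are always fresh. If SAMPLE or a converting call fails, the round ends. Otherwise $\mathrm{opt}(G-S_{m,j-1})$ is known in line 6.

The *converting call* is the call $\tau[X,S_{M,j-1}]$ with gain $1$. Let $\boldsymbol\rho'$ be $\boldsymbol\rho$ with the entries in $B_{M,j-1}$ set to zero. If $i\ge2$, the call uses $\mathbf x'_{i-1}=\mathbf x_{i-1}-\boldsymbol\rho'/q_{i-1}$, which is nonnegative. If $i=1$, the vectors are unchanged.

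TEST$(S)$ goes through the sets $A\subseteq S$ with $1\le|A|\le\Lambda$ in order of size. For each $A'\subsetneq A$ for which it already has $Y=\mathrm{opt}(G-(S-A'))$, it calls $\tau[Y,S-A]$ with gain $|A|$ and with $\mathbf x_i$ replaced by $\mathbf x_i+\mathbf d$. Failed calls are ignored. All optima it has, including $\mathrm{opt}(G-S)$, go on a list $\mathcal L$.

A rule $\Gamma$ is *served in step $j$* if this step's test has $\mathrm{opt}(G-S')$, where $S'$ is $S_{m_j,j-1}$ without the elements blocked by $\tilde\Gamma$ in $V_{m_j}$. At the end of the round, the score of every rule served in some step is halved.

LEMMA 4.4. *With probability $1-o(1)$, a round finds a solution of $\tau$, or $\Gamma_j$ is served in step $j$ for at least $h/4$ values of $j$.*

*Proof.* The probability that SAMPLE ever fails in the round is $o(1)$. The oracle can influence $\sigma$ and $m_1,\dots,m_h$, so we prove our estimates for all choices of these at once.

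*Step 1: typical samples.* Let $\Xi=\Gamma^0\cup\tilde\Gamma_1\cup\dots\cup\tilde\Gamma_h$. Let $\hat V$ be the union of $N$ and all the batches; its rate is $(K+2)\boldsymbol\rho\le\mathbf p/C$. Call a set $V$ *tame* if, for every $x$, the edges of $\Xi$ that lie in $V$ and contain $x$ have at most $u$ elements altogether. With probability $1-o(1)$:

(a) $|\hat V|\le\Lambda n^{1/3}/C$;

(b) the elements blocked by $\Xi$ in $\hat V$ have total $\boldsymbol\rho$-rate at most $\|\boldsymbol\rho\|/2$;

(c) $\hat V$ is tame, and hence so are its subsets.

The first two follow from Markov's inequality. In (a), the expectation is at most $qn/C^2=\lambda Cn^{1/3}/2$. In (b), it is at most $\mathbb E\,\mathrm{wt}_{\mathbf p/C}(\Xi)\le h\lambda/C$, whereas $\|\boldsymbol\rho\|\ge\lambda n^{1/3}/(8J)$.

For (c), use (5), Chernoff's bound and a union bound over the at most $(n+1)^u$ relevant sets $Y$. With probability $1-o(1)$ they give $\mathrm{wt}(\Xi\mid Y)\le\mathbf p^Y\ln^2n$ for all nonempty $Y$.

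If tameness fails at $x$, there is a sequence of at most $u$ edges through $x$ inside $\hat V$, each adding a new element, whose union exceeds $u$ elements only at the last edge. Each edge meets the previous union, initially $\{x\}$, in one of at most $2^u$ nonempty sets. So tameness fails with probability at most $nu(2^u\ln^2n)^uC^{-u}\le nu2^{-u^2}=o(1)$.

*Step 2: the converting calls are justified.* Fix $\sigma$, $j$ and the rules, and write $S=S_{M,j-1}$. Expose the elements of $U$ in order. The rate $\rho'_x$ is determined by earlier elements, and given these, $x\in S$ with probability $1-e^{-\rho'_x}$.

If $i\ge2$, the union of $S$ with a conditionally independent set $W(q_{i-1}\mathbf x'_{i-1})$ is therefore distributed as $W(q_{i-1}\mathbf x_{i-1})$. Hence
$$\mathbb E\exp\left(-\psi_{G-S,F}(q_{i-1}\mathbf x'_{i-1})\right)=\exp\left(-\psi_{G,F}(q_{i-1}\mathbf x_{i-1})\right).$$
For $i=1$, the same exposure gives $\mathbb E\exp(\|\boldsymbol\rho'\|/4-|S|)\le1$.

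There are at most $n^{M+1}$ pairs $(\sigma,j)$. Put $\xi=(M+2)\ln n\le60\kappa q\ln n$. By Markov's inequality, with probability $1-o(1)$ all pairs satisfy
$$\psi_{G-S,F}(q_{i-1}\mathbf x'_{i-1})\ge\psi_{G,F}(q_{i-1}\mathbf x_{i-1})-\xi\quad(i\ge2),\qquad|S|\ge\|\boldsymbol\rho'\|/4-\xi\quad(i=1).$$
We have $q_{i-1}=2q$, and $n/w=\beta/(2q)$ when $i=1$. In both cases (3) gives a drop of at least $(\beta\|\boldsymbol\rho'\|/4-\xi)/(2q)$. By (b), $\beta\|\boldsymbol\rho'\|\ge\kappa qC^2/(8J)$. So the drop exceeds $\kappa$.

*Step 3: the blocked part looks random.* Fix $\sigma$, $m$, $j$ and the rules. Write $R=R_m$, $V=V_m$ and $S=S_{m,j}$. We claim that for all $S_0$ and $T$,
$$\Pr[S=S_0,\ T\subseteq R-S,\ V\text{ tame}]\le(\mathbf p/2)^T\Pr[S=S_0].\tag{6}$$
Given $V$, its elements belong to $R$ independently, each with probability at most $1/2$. The event $S=S_0$ says that the unblocked elements of $V$ that lie in $R$ are exactly those of $S_0$.

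Let $V_0\supseteq T$ be tame, with $T\cap S_0=\emptyset$. Deleting $T$ from $V_0$ blocks no new element, and it unblocks at most $u|T|$ elements of $V_0-T$. Hence
$$\Pr[S=S_0\mid V=V_0]\le2^{u|T|}\Pr[S=S_0\mid V=V_0-T].$$
By (1), $\Pr[V=V_0]\le(4\boldsymbol\rho)^T\Pr[V=V_0-T]$. Multiply these inequalities and sum over $V_0$. Since $4\cdot2^u\boldsymbol\rho\le\mathbf p/2$, we get (6).

Let $d=d_{\mathcal K_c(S)}(R-S)$. Deleting a maximal family of disjoint edges of $\Delta_c(S)$ inside $R-S$ leaves a set in $\mathcal K_c(S)$. Summing (6) over all families of disjoint edges gives
$$\mathbb E\left[2^d\,1_{V\text{ tame}}\mid S\right]\le\prod_{T\in\Delta_c(S)}(1+\mathbf p^T)\le e^{c\lambda}.$$
So $\Pr[d>3c\lambda,\ V\text{ tame}]\le e^{-\lambda}$. There are at most $n^{M+3}$ choices of $\sigma,m,j$ and $c\le2\Lambda$. By (4) and (c), with probability $1-o(1)$ all of them satisfy
$$d_{\mathcal K_c(S_{m,j})}(R_m-S_{m,j})\le3c\lambda.\tag{7}$$

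*Step 4: backward analysis.* Given $(\sigma,m,j)$ and $1\le l\le j$, let $A_l$ consist of the elements of $R_m$ that are blocked in $V_m$ by $\tilde\Gamma_l$ and by no other of $\Gamma^0,\tilde\Gamma_1,\dots,\tilde\Gamma_j$. These are disjoint subsets of $R_m-S_{m,j}$.

Call $l$ *bad* if $|A_l|>\Lambda$, or if $d_{\mathcal K_c(S_{m,j})}(A_l)\ge c$ for some power of two $c\le2\Lambda$. Under (a) and (7), the number of bad indices is at most
$$n^{1/3}/C+3\lambda\log_2(4\Lambda)\le h/1000 .$$

Fix $\sigma$ and a nondecreasing sequence $m_1,\dots,m_h$. Let $Z_j$ be the event that, for $(\sigma,m_j,j)$, at most $h/1000$ indices are bad and $j$ is one of them. Condition on $N$, the batches, the rules after the $j$th, and the multiset of the first $j$ rules. This determines all $Z_{j'}$ with $j'>j$, while $\Gamma_j$ is a uniformly random member of the multiset. So $Z_j$ has conditional probability at most $1/500$ when $j>h/2$.

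The probability that at least $h/4$ of the events $Z_j$ with $j>h/2$ occur is thus at most $2^h500^{-h/4}\le2^{-h}$. There are at most $K^M(h+1)^M\le n^M$ choices of $\sigma$ and $(m_j)$, and $M\le h/C$. Hence, with probability $1-o(1)$, the actual run has at least $h/4$ steps $j$ in which $j$ is not bad.

*Step 5: in such a step $\Gamma_j$ is served.* Put $S=S_{m_j,j}$ and $A=A_j$, so that TEST receives $S\cup A$. We must show that it finds $\mathrm{opt}(G-S)$, and we may assume $A\ne\emptyset$.

Let $c^*$ be the least power of two that is at least $|A|$. For $c=1,2,4,\dots,c^*$, choose $D_c\subseteq A$ with $|D_c|<c$ and $A-D_c\in\mathcal K_c(S)$. Put $A^{(c)}=D_1\cup D_2\cup D_4\cup\dots\cup D_c$ and $A^{(2c^*)}=A$. Then $A^{(1)}=\emptyset$, $|A^{(2c)}|\le\min(4c,\Lambda)$, and
$$\mathrm{opt}\left(G-S-(A-A^{(c)})\right)\le t_c(S).$$
By Lemma 4.3, the call leading from $A^{(c)}$ to $A^{(2c)}$, if these differ, lowers the potential by at least $c\beta n\ge4c\kappa$. So it is justified. Following this chain, TEST finds $\mathrm{opt}(G-S)$. □

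**Learning the right rule.**

LEMMA 4.5. *With probability $1-o(1)$, the $I$ rounds find a solution of $\tau$ or put a set $Y\le t_1(\emptyset)$ on $\mathcal L$.*

*Proof.* Count every rule as served in a round that finds a solution, and in all later rounds. The rule $\Gamma_j$ is not used before step $j+1$. So the probability that it is served in step $j$ equals the expected $\pi$-measure of the rules served in that step.

Suppose that a round, given the past, finds a solution with probability $\alpha$. Averaging over $j$ and using Lemma 4.4, the expected measure of its served rules is at least $\max\{\alpha,(1-\alpha-o(1))/4\}\ge1/6$. Each round therefore multiplies the expected total score by at most $11/12$.

Let $\Gamma^*$ be the rule formed by the edges of $\Delta_1(\emptyset)$ of size at most $u$. By Markov's inequality, it is served in fewer than $I/10$ rounds with probability at most
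$$2^{I/10}\,2^{(n+1)^u}(11/12)^I=o(1).$$
In each round, $\hat V$ contains a larger edge of $\Delta_1(\emptyset)$ with probability at most $\lambda C^{-u}=o(1)$. So, with probability $1-o(1)$, there is a round in which $\Gamma^*$ is served and $\hat V$ contains no larger edge.

Unless a solution has been found, $\mathcal L$ then contains $\mathrm{opt}(G-S')$ for a $(\Gamma^0\cup\tilde\Gamma^*)$-free set $S'\subseteq\hat V$. This set is $\Delta_1(\emptyset)$-free, so it belongs to $\mathcal K_1(\emptyset)$. □

**Merging without comparisons.** We now compute a set $X$ that is at most every member of $\mathcal L$. Start with $X=F_1$, and treat each $Y\in\mathcal L$ as follows.

If $|G-Y|\le w/2$, replace $Y$ by a solution of the small task $(E,Y,G,\lfloor w/2\rfloor)$. Unless this solves $\tau$, we now have $|G-Y|>w/2$. Then repeatedly replace $X$ by the answer to the call
$$\bigl(E\cup(X-Y),\ X,\ X\cup Y,\ v-|G-(X\cup Y)|\bigr)$$
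with gain $\Lambda$. Here $U'=Y-E$, so the call is justified by (3) and (4). Its answer is $\mathrm{opt}(X\cup Y)$, in which case we move on to the next $Y$, or it misses an element of $X-Y$. So at most $n+1$ calls are needed for each $Y$.

Finally, SOLVE calls $\tau[X,\emptyset]$ with gain $1$ and with $\mathbf x_i$ replaced by $\mathbf x_i+\mathbf d$. By Lemmas 4.5 and 4.3, this call is justified with probability $1-o(1)$. This completes the induction.

**Counting the queries.** A test makes at most $(2n)^c$ calls with gain $c$, and $|\mathcal L|\le Ih(n+1)^\Lambda$. Hence there is a number $Z=n^{O(u)}$ with the following properties, whether or not $\Pi\le b$:

- one execution of SOLVE starts at most $Z^c$ recursive executions with gain $c$, where $1\le c\le n^{1/3}$;
- apart from these, it handles at most $Z^{n^{1/3}}$ queries and small tasks.

The recursion tree has at most $(2Z)^y$ nodes whose gains from the root sum to $y$. Nodes with nonpositive budget are leaves, so $y\le b/\kappa+n^{1/3}$.

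Start with zero vectors and $b=(J+2)n$, so that $b/\kappa=(J+2)C^8n^{1/3}$. Repeat SOLVE until it succeeds. The expected number of queries is at most
$$\exp\left(O\bigl((J+2)\,u\,C^8n^{1/3}\ln n\bigr)\right)Q\le\exp(C^9n^{1/3})\,Q .$$
This proves Proposition 4.1, and with it Theorem 3.3. □

### 4.3. The Cover Theorem.

It remains to prove Theorem 2.1. Elements of rate zero can be covered by singletons at no cost, so we assume that all rates are positive. Put $L=\lfloor\log_2n\rfloor+1$.

**Fragments.** The first two lemmas are the argument of Park & Pham [15], in a form close to [16, 19].

Suppose some subsets of each set $Z$, all of size at most $\ell$, are declared *certificates in $Z$*. Suppose also that a certificate $S$ in $Z$ remains one in every $Z'$ with $S\subseteq Z'\subseteq Z$. A *fragment* of $W$ is an inclusion-minimal set $T\subseteq U-W$ such that $W\cup T$ has a certificate.

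LEMMA 4.6. *For $W=W(t\mathbf p)$ and every function $\phi\ge0$ on $2^U$,*
$$\mathbb E\sum_{T\text{ fragment},\ |T|=y}\mathbf p^T\phi(W\cup T)\le\binom\ell y t^{-y}\,\mathbb E\phi(W).$$

*Proof.* Fix a certificate $\chi(Z)$ in each $Z$ that has one. Let $T$ be a fragment of $W$ and $Z=W\cup T$. Then $\chi(Z)$ is a certificate in $W\cup\chi(Z)$, so minimality gives $T\subseteq\chi(Z)$. Thus each $Z$ arises from at most $\binom\ell y$ pairs $(W,T)$. By (1), the probability of $W$ times $\mathbf p^T$ is at most $t^{-y}$ times the probability of $Z$. □

LEMMA 4.7. *Let $\mathcal D$ be an up-set and $W=W(16L\mathbf p)$. There is a random hypergraph $\mathcal U$, jointly distributed with $W$, such that:*

(a) *$W\cup T\in\mathcal D$ for all $T\in\mathcal U$;*

(b) *$\mathcal U$ covers $\mathcal D$ whenever $W\notin\mathcal D$;*

(c) *$\mathbb E\sum_{T\in\mathcal U,\,|T|=y}\mathbf p^T\phi(W\cup T)\le4^{-y}\,\mathbb E\phi(W)$ for all $y$ and all $\phi\ge0$.*

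*In particular, $\mathcal D$ has a cover, possibly $\{\emptyset\}$, of $\mathbf p$-weight at most $2\Pr[W\in\mathcal D]$.*

*Proof.* Write $W$ as a union of independent sets $W_1,\dots,W_L$ of rate $16\mathbf p$, and let $\mathcal H_0=\mathcal D$. At stage $i$, take the fragments of $W_i$, where the certificates in $Z$ are the members of $\mathcal H_{i-1}$ contained in $Z$. Fragments of size greater than $n/2^i$ go into $\mathcal U$, and the others form $\mathcal H_i$.

Property (a) follows by induction on $i$. We have $\mathcal H_L\subseteq\{\emptyset\}$, with equality only if $W\in\mathcal D$, and this gives (b). Edges of size $y$ enter $\mathcal U$ at a single stage, at which $\ell<2y$. Lemma 4.6, applied with the other stages' sets fixed, gives (c).

For the last claim, use $\{\emptyset\}$ if $\Pr[W\in\mathcal D]>1/2$. Otherwise take $\phi=1_{\mathcal D}$ in (c) and condition on $W\notin\mathcal D$. □

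**Sets that need many deletions.** The next lemma uses Talagrand's induction on coordinates [18].

LEMMA 4.8. *Under the hypotheses of Theorem 2.1, $\mathbb E\,d_{\mathcal K}(W(\mathbf r/4))\le2\lambda$.*

*Proof.* By Jensen's inequality, it suffices to show that $\mathbb E\,2^{d_{\mathcal K}(W(\mathbf r/4))}\le1/\Pr[W(\mathbf r)\in\mathcal K]$. We use induction on $|U|$, the empty case being trivial.

Fix $x$, and let $P$ and $P'$ be its probabilities at rates $r_x$ and $r_x/4$. Then $P\ge2P'$. Let $m$ and $\theta m$, with $\theta\le1$, be the probabilities that $W(\mathbf r)-\{x\}$ and $W(\mathbf r)\cup\{x\}$ lie in $\mathcal K$. If $x$ is present, we may keep it or delete it. So the expectation is at most
$$\frac{1-P'+P'\min(1/\theta,2)}m\le\frac{1+P(1-\theta)}m\le\frac1{m(1-P(1-\theta))},$$
which is the required bound. □

The next proof uses symmetrization, as in Bourgain's sharp threshold theorem [2]. It also uses Bonami's inequality [14, Chapter 9]: a multilinear polynomial $f$ with coefficients $c_T$ in independent uniform signs satisfies $\|f\|_k^2\le\sum_T(k-1)^{|T|}c_T^2$ for $k\ge2$.

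LEMMA 4.9. *Assume the hypotheses of Theorem 2.1, and let $0<\varepsilon\le1$. Call a nonempty set $T$ dense if $d_{\mathcal K}(T)\ge\varepsilon|T|$. The dense sets have a cover of weight at most $\lambda$ at rates $\gamma_\varepsilon\mathbf r$, where $\gamma_\varepsilon=\varepsilon^2/(1.6\cdot10^6L^2)$.*

*Proof.* Put $z=400L^2$, $\mathbf s=\mathbf r/(4z)$ and $W=W(\mathbf s)$. For each $Z$, fix a smallest set $A(Z)$ with $Z-A(Z)\in\mathcal K$. Let $\eta_x(Z)$ be the indicator of $x\in A(Z\cup\{x\})$, and put
$$\delta_x=\mathbb E\,\eta_x(W(z\mathbf s)),\qquad a_x(Z)=\mathbb E\,\eta_x\bigl(Z\cup W((z-1)\mathbf s)\bigr).$$
Lemma 4.8 gives $\sum_xzs_x\delta_x\le4\lambda$. If $T\subseteq Z$, then deleting $A(Z)$ takes $T$ into $\mathcal K$. Averaging over supersets of $W$, we get
$$d_{\mathcal K}(T)\le\sum_{x\in T}a_x(W)\qquad\text{for all }T\subseteq W.\tag{8}$$

*An increasing bound for $a_x$.* Fix $x$. The functions in this paragraph depend only on the coordinates in $U-\{x\}$. Expand
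$$\eta_x(Z)=\sum_Tc_T\prod_{y\in T}\left(1_{y\in Z}-\Pr[y\in W(z\mathbf s)]\right).$$
Parseval's identity gives $\sum_Tc_T^2(z\mathbf s/5)^T\le\delta_x$. Taking expectations factor by factor,
$$a_x(Z)=\sum_Tc_T'\prod_{y\in T}\left(1_{y\in Z}-\Pr[y\in W]\right)\qquad\text{with }|c'_T|\le|c_T|.$$
Let $\tilde W$ be an independent copy of $W$, and define
$$f=\sum_Tc'_T\prod_{y\in T}(1_{y\in W}-1_{y\in\tilde W}),\qquad b(Z)=\sum_{T\subseteq Z}(2L)^{|T|}(c'_T)^2,\qquad g_x(Z)=\mathbb E\,b(Z\cup\tilde W).$$
Then $a_x(W)=\mathbb E[f\mid W]$, and $g_x$ is increasing.

Given $W\cup\tilde W$ and $W\cap\tilde W$, the variable $f$ is a polynomial in independent uniform signs. So Bonami's inequality gives $\mathbb E\,(f^2/b(W\cup\tilde W))^L\le1$, where $0/0=0$. By Cauchy–Schwarz,
$$a_x(W)^2\le g_x(W)\;\mathbb E\left[f^2/b(W\cup\tilde W)\mid W\right].$$
Jensen's and Markov's inequalities now give $\Pr[a_x(W)^2>4g_x(W)]\le4^{-L}\le n^{-2}$. Also, since $2L\cdot33L\le z/5$, we have $\mathbb E\,g_x(W(32L\mathbf s))\le\delta_x$.

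Call $W$ *typical* if $a_x(W)^2\le4g_x(W)$ for all $x$. This has probability at least $1/2$. Call $x$ *heavy in $Z$* if $g_x(Z)>\varepsilon^2/64$. By Markov's inequality and Lemma 4.7, the up-set of subsets of $U-\{x\}$ in which $x$ is heavy has a cover $\mathcal B_x$, possibly $\{\emptyset\}$, with $\mathrm{wt}_{2\mathbf s}(\mathcal B_x)\le128\delta_x/\varepsilon^2$.

*The cover.* Put $t=1000/\varepsilon^2$, so that $\mathbf s/t=\gamma_\varepsilon\mathbf r$. Let $T$ be dense, of size $\ell$. There are two cases.

First suppose that some $x\in T$ is heavy in $W\cup T$. Then $T$ contains $(B-W)\cup\{x\}$ for some $B\in\mathcal B_x$. All sets of this form together have expected $(\mathbf s/t)$-weight at most
$$\frac1t\sum_xs_x\,\mathrm{wt}_{2\mathbf s}(\mathcal B_x)\le\frac\lambda{100}.$$

Otherwise, declare the certificates in $Z$ to be the dense $\ell$-subsets of $Z$ with no element heavy in $Z$. Then $T$ contains a fragment $Y$ of $W$. Let $T'$ be a certificate in $W\cup Y$. If $W$ is typical, (8) gives
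$$\varepsilon\ell\le d_{\mathcal K}(T')\le|Y|+d_{\mathcal K}(T'\cap W)\le|Y|+\varepsilon\ell/4,$$
so $|Y|\ge\varepsilon\ell/2$. By Lemma 4.6, the fragments of such sizes, over all $\ell$, have expected $(\mathbf s/t)$-weight at most
$$\sum_{y\ge1}\frac{2y}\varepsilon\left(\frac{2e}{\varepsilon t}\right)^y\le\frac1{50}.$$
Hence, for some typical $W$, the two families form a cover of weight at most $\lambda$. □

**Reducing the number of deletions.** Let $P(\rho,\gamma)$ be the following statement: for all $U,\mathbf r,\lambda,\mathcal K$ as in Theorem 2.1, the sets $S$ with $d_{\mathcal K}(S)>\rho$ have a cover of $\gamma\mathbf r$-weight at most $\lambda$. Put $D=\exp(\sqrt{\ln n\ln\ln n})$ and $\varepsilon=1/(D\log_2(n+1))$.

LEMMA 4.10. *If $\rho\ge1$ and $\gamma\le\gamma_\varepsilon$, then $P(\rho,\gamma)$ implies $P(\rho/D,\gamma/(200L))$.*

*Proof.* Write $\mathcal K/Z=\{S:Z\cup S\in\mathcal K\}$. Let $\mathcal K'\subseteq\mathcal K$ be the down-set of all $Z$ with $\Pr[W(\mathbf r/2)\in\mathcal K/Z]\ge e^{-2\lambda}$. Then
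$$\Pr[W(\mathbf r/2)\in\mathcal K']\ge e^{-\lambda}-e^{-2\lambda}\ge e^{-2\lambda}.$$
By $P(\rho,\gamma)$, there is a hypergraph $\Gamma$ with $\mathrm{wt}_{\gamma\mathbf r/2}(\Gamma)\le2\lambda$ such that every $\Gamma$-free set is within $\rho$ deletions of $\mathcal K'$. Let $\mathcal I$ be the family of $\Gamma$-free sets, and let $\mathcal J=\mathcal I\cap\mathcal K'$.

Put $\mathbf p=\gamma\mathbf r/(40L)$ and $W=W(16L\mathbf p)$. By (1),
$$\Pr[W\in\mathcal I]\le(n+1)^\rho\Pr[W\in\mathcal J].\tag{9}$$
Apply Lemma 4.7 to $\mathcal D=\{S:d_{\mathcal K}(S)>\rho/D\}$, and condition on $W\in\mathcal J$. Then $W\notin\mathcal D$, so $\mathcal U$ covers $\mathcal D$. Put $m=\rho\log_2(n+1)$. We cover the edges $T\in\mathcal U$ in three groups.

1. If $W\cup T\notin\mathcal I$, then $T$ contains the nonempty set $B-W$ for some $B\in\Gamma$. The sum $\sum_{B\in\Gamma}\mathbf p^{B-W}$ is increasing in $W$, and $\mathcal J$ is a down-set. By Harris's inequality [5], the conditional expectation of this sum is at most its unconditional one, which is at most $\mathrm{wt}_{(16L+1)\mathbf p}(\Gamma)\le2\lambda$.

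2. Edges with $W\cup T\in\mathcal I$ and $|T|>m$ cover themselves. By Lemma 4.7(c) with $\phi=1_{\mathcal I}$, and by (9), their conditional expected $\mathbf p$-weight is at most $(n+1)^\rho\sum_{y>m}4^{-y}\le1$.

3. Every remaining edge satisfies $d_{\mathcal K/W}(T)\ge d_{\mathcal K}(W\cup T)>\rho/D\ge\varepsilon|T|$. Since $W\in\mathcal K'$, Lemma 4.9 applies to $\mathcal K/W$ with rates $\mathbf r/2$ and parameter $2\lambda$. It covers these edges with $\mathbf p$-weight at most $2\lambda$.

So some outcome gives a cover of $\mathcal D$ with $\mathbf p$-weight at most $5\lambda$. Dividing the rates by $5$ finishes the proof. □

The statement $P(n,\gamma_\varepsilon)$ is trivial. At most $1+\ln n/\ln D$ applications of Lemma 4.10 give $P(\rho,\gamma)$ with $\rho<1$ and
$$\ln(1/\gamma)=O\left(\ln D+\frac{\ln n\ln\ln n}{\ln D}\right)=O\left(\sqrt{\ln n\ln\ln n}\right).$$
This is Theorem 2.1. □

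## 5. Discussion.

Theorems 3.2 and 3.3 determine the logarithm of the randomized query complexity of AOPs up to a factor $e^{O(\sqrt{\ln n\ln\ln n})}$. It is natural to ask whether this factor can be made polylogarithmic.

Our algorithm maintains a score for every rule, and the number of rules can be exponential in a quasi-polynomial in $n$. It therefore gives no new running time bound for the geometric problems of [6]. Whether the same number of queries can be achieved with comparable computation is open.

For AUSOs, a large gap remains between Corollary 3.4 and the lower bound $n^{\Omega(\log n)}$ of [1]. By Theorem 3.2, any algorithm with an exponent below $1/3$ must use properties of cube orientations that general AOPs lack.
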